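# Dynamic Assortment Optimization When Customers Are Only Approximately Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers at most $K$ of $N$ items to each of $T$ customers and learns from their purchases. We assume only that, on every feasible assortment, the choice probabilities are within total variation distance $\varepsilon$ of an unknown multinomial logit (MNL) model. We show that the cost of this error depends on how rational the customers are. The loss per customer is $O(K\varepsilon)$ for arbitrary customers and $O(\min\{K\varepsilon,\sqrt\varepsilon\})$ for regular customers. For customers who follow any random utility model it is $O(\varepsilon\log^4(e/\varepsilon))$, whatever $N$ and $K$ are. One polynomial-time policy attains all three rates, with an additional regret of $O(\sqrt{NT}\log^2T)$. It knows neither $\varepsilon$ nor the class of the customers, and it tolerates errors that change adversarially over time. For $K\le\sqrt N$ we prove lower bounds that match all three rates up to logarithmic factors.

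## 1. Introduction

Learning policies in revenue management are derived from demand models that are at best approximately right. In assortment optimization the usual model is the MNL, under which regret $\tilde O(\sqrt{NT})$ is attainable although there are exponentially many assortments. Real customers do not substitute in the proportional way that the MNL prescribes. If the model predicts choices to within $\varepsilon$, can a seller learn to earn within about $\varepsilon$ of the optimum?

Chen, Krishnamurthy and Wang (2019) raised the problem of mis-specification in this setting and formalized it through outliers. In their model most customers follow an MNL model exactly, and the others behave arbitrarily. Averaged over customers, every item therefore keeps almost all of its logit share in every assortment. An ordinary modeling error gives no such protection. When individual shares are small, a mixed logit or a probit can be close to an MNL model in total variation and still deprive an item of its whole share in some assortments.

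We study this general error. The danger is that each of the $K$ optimal items looks worse by $\varepsilon$ in the assortments where it is tried. The seller then undervalues the optimal assortment by $K\varepsilon$ and never offers it. We show that this can defeat every policy, and that the classical axioms of choice limit how far it can go. Our policy has regret

$$O\big(\sqrt{NT}\log^2T+M+\omega(\varepsilon)\,T\big),$$

where $M$ is the number of outliers and $\omega(\varepsilon)$ is as follows.

| Customers | $\omega(\varepsilon)$ (Theorem 3) | Lower bound per customer (Theorem 4) |
|---|---|---|
| Arbitrary | $K\varepsilon$ | $\min\{1,K\varepsilon/s\}$ |
| Regular | $\min\{K\varepsilon,\sqrt\varepsilon\}$ | $\min\{K\varepsilon/s,\sqrt\varepsilon\}$ |
| Random utility | $\varepsilon\log^4(e/\varepsilon)$ | $\varepsilon$, and $\varepsilon\log^{1-o(1)}(1/\varepsilon)$ for large $K,N$ |

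Here $s=O(\log T)$ when $K\le\sqrt N$. It is a constant when $K\le N^{1/3}$ and $T$ is polynomial in $N$.

The last row is our main result. It covers mixed logit, probit, Markov chain and ranking-based models. Under these models learning can take exponentially long in general. We show that they can be handled at the MNL learning rate, at a cost nearly linear in their distance from the MNL family. The other two rows show that this fails without utility maximization, even if all items are substitutes.

The proof has two parts. The first is an inequality for choice models. If the items of a group are added one at a time to a *common* base assortment, utility-maximizing customers can hide only $\tilde O(\varepsilon)$ of the group's total demand. The second is a policy whose regret depends on the error only through this one-sided quantity and through $\varepsilon$ itself.

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 presents the inequality. Sec. 5 gives a policy that earns a prescribed revenue target, and Sec. 6 removes the need for a target. Sec. 7 states the lower bounds and Sec. 8 concludes. The remaining proofs are in the supplementary material.

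## 2. Related works

For an exact MNL model, Agrawal et al. (2017, 2019) obtain regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) prove a matching lower bound. The closest work to ours is Chen, Krishnamurthy and Wang (2019). With $M$ outliers, the leading terms of their regret are $\tilde O(K^2M+\sqrt{KNT})$ when $M$ is known. When it is unknown, their bound is $\mathrm{poly}(K,\log NT)(M+\sqrt{NT})$. Their model is the case $\varepsilon=0$ of ours.

Far from the MNL family the problem is intractable. Han, Wang and Chen (2021) prove regret $\Omega_K(\min\{T,\sqrt{N^KT}\})$ for adversarial logit parameters, and Cesa-Bianchi and Papini (2026) prove related bounds. For ranking-based models even the static problem is hard to approximate (Aouad et al. 2018). Farias, Jagabathula and Shah (2011) analyze local search for an MNL model with inexact revenue estimates. Berbeglia and Joret (2020) study static optimization under regularity. Lu et al. (2026) protect against future shifts in preferences, using data generated by an MNL model.

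In linear bandits of dimension $d$, mis-specification is amplified by about $\sqrt d$ (Du et al. 2020, Lattimore et al. 2020), and so is corruption (Liu et al. 2024). Maran and Szepesvári (2026) reduce the amplification for kernel classes with additional structure. In our setting the relevant structure is an axiom on the true behavior. To our knowledge, no guarantee of this kind was known for assortment optimization.

We borrow several tools:

- the linearization of revenue at a threshold (Rusmevichientong et al. 2010);
- log-barrier regularization (e.g., Wei and Luo 2018) and enlarged harmonic step sizes (Jin et al. 2018);
- conditional Poisson sampling (Hájek 1964) and its monotonicity (Efron 1965);
- randomly subsampled threads (Lykouris et al. 2018, Gupta et al. 2019, Chen, Krishnamurthy and Wang 2019);
- polynomial extrapolation (Linial and Nisan 1990) and nodes placed at perfect squares (Špalek 2008);
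- hidden-set lower bounds, as in submodular optimization (e.g., Horel and Singer 2016).

## 3. Problem formulation

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$. The no-purchase option $0$ has $r_0=0$. A *choice model* $P$ assigns to each $S\subseteq[N]$ a distribution $P(\cdot|S)$ on $S\cup\{0\}$. Its expected revenue is $R(S;P)=\sum_{i\in S}r_iP(i|S)$. We write $S+i$ for $S\cup\{i\}$, and $v(S)=\sum_{i\in S}v_i$ for any vector $v$. We consider three nested classes of models.

1. An **arbitrary** model is unrestricted.
2. A **regular** model satisfies $P(i|S)\ge P(i|S')$ whenever $S\subseteq S'$ and $i\in S\cup\{0\}$.
3. In a **random utility** model, the customer draws a ranking of $[N]\cup\{0\}$ from some distribution and chooses the highest-ranked element of $S\cup\{0\}$.

For $v\in[0,1]^N$, the MNL model is $P_v(i|S)=v_i/(1+v(S))$, with $v_0=1$. It is the random utility model that ranks options by independent exponential clocks with rates $v_i$, earliest first. Define

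$$\mathrm{dist}(P,v)=\max_{|S|\le K}\mathrm{TV}\big(P(\cdot|S),P_v(\cdot|S)\big).$$

In period $t$ an adversary selects a model $P_t$ as a function of the past. The seller, who does not see $P_t$, draws an assortment $S_t$ with $|S_t|\le K$ and observes $i_t\sim P_t(\cdot|S_t)$. Fix an unknown $v\in[0,1]^N$ and put $\varepsilon_t=\mathrm{dist}(P_t,v)$. We assume that the following hold almost surely, for some $\varepsilon\in[0,1]$.

- **(A1)** At most $M$ periods are *outlier* periods, in which $P_t$ is unrestricted.
- **(A2)** In the other periods $P_t$ belongs to a given class, and the sum of $\varepsilon_t$ over these periods is at most $\varepsilon T$.

The seller knows only $N,K,T$ and $r$. Let $\theta^*=\max_{|S|\le K}R(S;P_v)$. We use the two regret notions of Chen, Krishnamurthy and Wang (2019). The first is evaluated under the reference model, and the second compares with the best assortment in hindsight:

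$$\mathrm{Regret}^{\mathsf{TOTE}}=\mathbb E\sum_t\big[\theta^*-R(S_t;P_v)\big],\qquad \mathrm{Regret}^{\mathsf{BIH}}=\max_{|S|\le K}\mathbb E\sum_t\big[R(S;P_t)-R(S_t;P_t)\big].$$

**Fact 1.** *Both regrets are at most $\mathbb E\sum_t(\theta^*-r_{i_t})+M+\varepsilon T$.*

*Proof.* Every feasible $S$ has $|R(S;P_t)-R(S;P_v)|\le\varepsilon_t$, and $\sum_t\varepsilon_t\le M+\varepsilon T$. ∎

Throughout, $\lesssim$ hides universal constants only.

## 4. How much demand can be hidden

For $1\le k\le K$, define the *hidden demand* of $P$ by

$$d_k(P)=\max_{B,G}\ \sum_{i\in G}\big[P_v(i|B+i)-P(i|B+i)\big].\tag{1}$$

The maximum is over disjoint sets with $|B|\le k-1$, $|G|\le K$ and $v(G)\le1$. Since $G$ can be shrunk, taking positive parts of the summands does not change $d_k$. Also $d_k\le d_K$.

**Theorem 1.** *Suppose $\mathrm{dist}(P,v)\le\varepsilon\le1$.*

1. *For every $P$, $d_K(P)\le\min\{1,K\varepsilon\}$.*
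2. *If $P$ is regular and $\sigma\in(0,1)$, then $d_{K-\lfloor\sigma K\rfloor}(P)\le5\sqrt\varepsilon+\varepsilon/\sigma$.*
3. *If $P$ is a random utility model, then $d_K(P)\le650\,\varepsilon\lceil\log_2(2/\varepsilon)\rceil^4$.*

Here is the idea of part 3. Let $Z$ count the items of $G$ that a customer ranks above all of $B\cup\{0\}$, so that $\sum_{i\in G}P(i|B+i)=\mathbb EZ$. Choice probabilities determine the generating function of $Z$ up to $O(\varepsilon)$ on an interval. This does not determine $\mathbb EZ$, because a few customers may like very many items. However, those customers can only raise the mean, and (1) asks only for a lower bound. The proof is in Sec. EC.1.

## 5. A target-revenue policy

In Secs. 5 and 6 we assume $T\ge256N$, since otherwise every policy has regret at most $16\sqrt{NT}$. Put $\ell=4\ln T$.

The inequality $R(S;P_v)\ge\theta$ is equivalent to $\sum_{i\in S}(r_i-\theta)v_i\ge\theta$. Given a target $\theta$, our policy therefore estimates the products $(r_i-\theta)v_i$. To benefit from Theorem 1, it must test all rarely offered items against essentially the same random base. We first describe a sampling rule that does so.

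### 5.1. Sampling an assortment

Let $I\subseteq[N]$, and let $x\in(0,1]^I$ have integer sum $k$. Put $F=\{i:x_i<1\}$. A *rounding* of $x$ is a random $k$-set $S$ with $I\setminus F\subseteq S\subseteq I$, drawn with probability proportional to $e^{u(S\cap F)}$. The vector $u$ is chosen so that $x_i/2\le\Pr[i\in S]\le2x_i$ for all $i$.

**Lemma 1.** *A rounding exists, and it can be computed and sampled in $\mathrm{poly}(N,1/\min_ix_i)$ operations. It has the following properties.*

*(a) Let $c=\mathbb E[P_v(0|S)]$ and $y_i=\mathbb E[\mathbf 1\{i\in S\}P_v(0|S)]$. Then $cx_i/4\le y_i\le4cx_i$.*

*(b) There is a random $(k-1)$-set $B$ such that, for every $i$ with $x_i\le1/4$ and every $f\ge0$,*
$$\mathbb E[\mathbf 1\{i\in S\}f(S)]\le4x_i\,\mathbb E[\mathbf 1\{i\notin B\}f(B+i)].$$

**Algorithm 1: Target$(\theta,\sigma,L)$.** The inputs are a target $\theta$, a capacity slack $\sigma$ and a horizon $L$.

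1. Let $I=\{i:r_i>\theta\}$, $\rho_i=r_i-\theta$ and $k=\min\{|I|,K-\lfloor\sigma K\rfloor\}$. If $\theta\le0$ or $I=\emptyset$, always offer the empty assortment.
2. Set $\Gamma=\sqrt{L/N}$, $n=\sqrt{NL}$ and $A_i=0$ for $i\in I$.
3. In each period, offer a rounding $S$ of the maximizer $x$ in
$$\Phi(A)=\max\Big\{\langle A,x\rangle+\Gamma\sum_{i\in I}\ln x_i:\ x\in(0,1]^I,\ \sum_ix_i=k\Big\}.$$
4. If item $i$ is bought, set $A_i\leftarrow\min\{n,\ A_i+8\rho_i/x_i\}$.
5. If nothing is bought, set $A_i\leftarrow\frac{A_i}{n}\big(n+1-8\cdot\mathbf 1\{i\in S\}/x_i\big)$ for all $i\in I$. Then set $n\leftarrow n+1$.

The maximizer in step 3 is found by solving one monotone scalar equation for the Lagrange multiplier.

### 5.2. Regret analysis

The *shortfall* of the algorithm is the sum of $\theta-r_{i_t}$ over the periods it has served. These may form any subsequence of the horizon, provided that each period is assigned to the algorithm before the assortment is drawn. In this section we number them $1,2,\dots$. Define

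$$\zeta_t(\sigma)=\varepsilon_t+d_{K-\lfloor\sigma K\rfloor}(P_t)\in[0,2].$$

**Theorem 2.** *There is a universal constant $C_1\ge1$ with the following property. Let $256N\le L\le2T$, $\sigma\in(0,1)$ and $\theta\le\theta^*-\sigma$. With probability at least $1-5Ne^{-\ell}$, for every number $s\le L$ of served periods,*

$$\sum_{t\le s}(\theta-r_{i_t})\le C_1\Big(\sqrt{NL}\,\ell+\sum_{t\le s}\zeta_t(\sigma)\Big).$$

### 5.3. Proof of Theorem 2

The claim is trivial if $\theta\le0$, so let $\theta>0$. From an optimal assortment for $P_v$, keep up to $K-\lfloor\sigma K\rfloor$ items with the largest $r_iv_i$. Their revenue is at least $(1-\sigma)\theta^*\ge\theta$, so their sum of $(r_i-\theta)v_i$ is at least $\theta$. Delete the nonpositive terms and scale the others down. This gives a set $S^\circ\subseteq I$ with $|S^\circ|\le k$, and numbers $w_i\in(0,\rho_i]$, such that

$$a_i^\circ:=w_iv_i>0,\qquad\sum_{i\in S^\circ}a_i^\circ=\theta.$$

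We use the following notation, usually without the time index. Let $n_1=\sqrt{NL}$ and $\chi_t=\mathbf 1\{i_t=0\}$, and put

$$a_i=A_i/n,\qquad\gamma=\Gamma/n,\qquad b_i=a_i+\gamma/x_i,\qquad D_i=(na_i^\circ-A_i)_+.$$

Thus $b_i$ is an estimate plus an exploration bonus, and $D_i/n$ is the underestimation of item $i\in S^\circ$. The first lemma says that every offered set maximizes the total of $b$.

**Lemma 2.** *At all times $a_i\in[0,1]$, $1/(2n_1)\le\gamma\le1/N$ and $\gamma/x_i\le2$. Moreover, $b(S_t)=\langle b,x\rangle\ge b(S^\circ)$.*

The next lemma holds on every sample path. It has no term for overestimation, because an estimate rises only when revenue is collected. Let $h=7-65/\Gamma\in[2,7]$.

**Lemma 3.** *For every $s$, we have $8\sum_{t\le s}(\theta-r_{i_t})\le n_1(130+\ln(4n_1))+8V+\sum_{i\in S^\circ}U_i$, where*

$$V=\sum_{t\le s}\chi_t\sum_{i\in S_t}\frac{\gamma_t}{x_{i,t}},\qquad U_i=D_{i,s+1}+h\sum_{t\le s}\chi_t\Big(\frac{D_{i,t}}{n_t}-\frac{\gamma_t}{x_{i,t}}\Big).$$

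Let $\mathbb E_t$ condition on the past, on $P_t$ and on the assignment of the period. The purchase probability that item $i$ loses is at most

$$\Delta_{i,t}=\mathbb E_t\big[\mathbf 1\{i\in S_t\}\,(P_v(i|S_t)-P_t(i|S_t))_+\big].$$

**Lemma 4.** *With probability at least $1-5Ne^{-\ell}$, for all $s$ and all $i\in S^\circ$,*

$$V\lesssim n_1\ell+\sum_{t\le s}\varepsilon_t,\qquad U_i\lesssim(n_1a_i^\circ+1)\ell+\sum_{t\le s}\Big(a_i^\circ\varepsilon_t+\frac{w_i\Delta_{i,t}}{x_{i,t}}\Big).$$

Since $\sum_ia_i^\circ\le1$ and $|S^\circ|\le N\le n_1$, Theorem 2 follows once we show that in each period

$$\sum_{i\in S^\circ}w_i\Delta_i/x_i\le4\varepsilon_t+12\,d_k(P_t).\tag{2}$$

Items with $x_i>1/4$ contribute at most $4\sum_i\Delta_i\le4\varepsilon_t$. By Lemma 1(b), the other items contribute at most

$$4\,\mathbb E_B\sum_{i\in S^\circ\setminus B}w_i\big(P_v(i|B+i)-P_t(i|B+i)\big)_+.$$

Write $w_i=\int_0^1\mathbf 1\{w_i>u\}\,du$ and let $G_u=\{i\in S^\circ\setminus B:w_i>u\}$. We can split $G_u$ into at most $1+2v(G_u)$ groups of weight at most $1$, by merging groups until at most one has weight $\le1/2$. So the inner sum is at most

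$$d_k(P_t)\int_0^1(1+2v(G_u))\,du\le(1+2\theta)\,d_k(P_t).$$

This proves (2) and the theorem. ∎

## 6. Adaptation to the unknown optimal revenue and error level

The best attainable target depends on $\theta^*$ and on the error, and both are unknown. Algorithm 2 maintains an estimate $z$ of $\theta^*$ and runs several copies of Algorithm 1, called threads. *Test threads* are sampled at random and improve $z$. *Selling threads* serve all other periods.

**Algorithm 2.** Start with $z=0$. For epochs $\tau=0,1,\dots$, until time $T$, do the following.

1. Set $L=256N\cdot2^\tau$ and $W=8C_1\sqrt{NL}\,\ell$. For $m\ge0$, set $q_m=2^{-m}/330$ and $\sigma_m=W/(q_mL)$.
2. For each $m$ with $\sigma_m\le1/2$ and each integer $|j|\le82$, start the test thread Target$(z+j\sigma_m,\sigma_m,L)$. Retire it when its shortfall exceeds $W$.
3. Selling thread $m$ is Target$(z-2\sigma_m,\sigma_m,L)$. Begin with $m=0$. Replace thread $m$ by thread $m+1$ when its shortfall exceeds $\sigma_mL$.
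4. In each of the next $L$ periods, draw at most one test thread, choosing $(m,j)$ with probability $q_m$. If a thread is drawn and has not retired, it serves the period. Otherwise the current selling thread does.
5. Give each surviving test thread the score $z+(j-8)\sigma_m$. The new $z$ is the largest score, clipped to $[0,1]$. If no test thread survives, it is $0$.

The probabilities in step 4 sum to less than one. By Lemmas 1 and 2, a period takes $\mathrm{poly}(N,T)$ operations and one scalar root-finding step.

**Theorem 3.** *Under (A1) and (A2), both regrets of Algorithm 2 are at most*

$$C\big(\sqrt{NT}\ln^2T+M+\omega(\varepsilon)T\big),$$

*where $C$ is a universal constant, $\omega(0)=0$, and*

$$\omega(\varepsilon)=\begin{cases}K\varepsilon&\text{for arbitrary models,}\\ \min\{K\varepsilon,\sqrt\varepsilon\}&\text{for regular models,}\\ \varepsilon\min\{K,\ln^4(e/\varepsilon)\}&\text{for random utility models.}\end{cases}$$

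**Remark 1.** The policy does not use $v$, so the BIH bound holds with the best-fitting MNL model. In particular, let customers follow a fixed random utility model within distance $\varepsilon$ of some $P_v$. After $\tilde O(N/\delta^2)$ customers, a uniformly chosen past assortment is within $\delta+O(\varepsilon\ln^4(e/\varepsilon))$ of their true optimal revenue in expectation.

### 6.1. Regret analysis

Suppose that nonnegative numbers $\alpha_t,\beta_t$ satisfy

$$\varepsilon_t\le\alpha_t,\qquad\zeta_t(\sigma)\le\alpha_t+\beta_t/\sigma\quad\text{for all }\sigma\in(0,1).\tag{3}$$

For a given epoch, let $\alpha$ and $\beta$ be their sums over that epoch, and put

$$g=|z-\theta^*|,\qquad\Lambda=330W+8C_1\alpha+\sqrt{8C_1L\beta}.$$

**Lemma 5.** *With probability at least $1-1/T$, the following hold.*

*(a) In every epoch, the sum of $\theta^*-r_{i_t}$ is $\lesssim gL+\Lambda+W\ell$.*

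*(b) After every completed epoch, the new estimate $z'$ satisfies $|z'-\theta^*|\le g/4+20\Lambda/L$.*

*Proof of Theorem 3.* Part (b) gives $g_{\tau+1}L_{\tau+1}\le g_\tau L_\tau/2+40\Lambda_\tau$. Hence $\sum_\tau g_\tau L_\tau\le512N+80\sum_\tau\Lambda_\tau$. The lengths $L_\tau$ double and sum to at most $3T$. Part (a) and the Cauchy–Schwarz inequality therefore give, with probability at least $1-1/T$,

$$\sum_{t\le T}(\theta^*-r_{i_t})\lesssim\sqrt{NT}\,\ell^2+\sum_t\alpha_t+\Big(T\sum_t\beta_t\Big)^{1/2}.\tag{4}$$

In outlier periods take $(\alpha_t,\beta_t)=(2,0)$. In the other periods, Theorem 1 shows that (3) holds with the following choices.

- For any model, take $((K+1)\varepsilon_t,\,0)$.
- For regular models, take $(6\sqrt{\varepsilon_t},\,\varepsilon_t)$.
- For random utility models, take $(C'\varepsilon_t\ln^4(e^4/\varepsilon_t),\,0)$ with $C'$ universal.

The functions $\sqrt u$ and $u\ln^4(e^4/u)$ are increasing and concave on $[0,1]$. By Jensen's inequality and (A2), the last two terms of (4) are $\lesssim M+\omega(\varepsilon)T$ for the best available choice. The failure event adds at most $1$ to the expectation. Fact 1 completes the proof. ∎

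## 7. Lower bounds

The lower bounds use a fixed choice model and no outliers. They hold even if the seller knows $\varepsilon$ and the class. Let $s$ be the least positive integer with

$$T\binom K{s+1}\Big(\frac KN\Big)^{s+1}\le\frac12.\tag{5}$$

**Theorem 4.** *There are universal constants $c_0,\varepsilon_0>0$ such that the following holds for $2\le K\le N/4$. For every policy and each statement below, there is an instance of the stated class with $\mathrm{dist}(P,v)\le\varepsilon$ on which the statement is true.*

1. *(Random utility.) The TOTE regret is at least $c_0(\min\{T,\sqrt{NT}\}+\varepsilon T)$.*
2. *(Arbitrary.) If $s\le K/2$, both regrets are at least $c_0T\min\{1,K\varepsilon/s\}$.*
3. *(Regular.) If $s\le K/2$, both regrets are at least $c_0T\min\{\sqrt\varepsilon,K\varepsilon/s\}$.*
4. *(Random utility.) If $0<\varepsilon\le\varepsilon_0$, $K\ge\ln(1/\varepsilon)$ and $T\le N^2/K^4$, both regrets are at least*
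$$c_0\,\varepsilon T\,\frac{\ln(1/\varepsilon)}{(\ln\ln(1/\varepsilon))^2}.$$

If $K\le\sqrt N$, the left side of (5) is at most $T/(s+1)!$, so $s=O(\log T)$. If in addition $s>K/2$, then $K=O(\log T)$ and part 1 suffices. So for $2\le K\le\min\{\sqrt N,N/4\}$ and $M=0$, the minimax TOTE regret in each class is

$$\min\{T,\ \sqrt{NT}+\omega(\varepsilon)T\}$$

up to logarithmic factors. If $K\le N^{1/3}$ and $T\le N^a$, then $s\le3a+3$. For fixed $a$, the price $\min\{1,\omega(\varepsilon)\}$ in the first two classes is then tight up to a constant.

Part 4 shows that the logarithmic factor for random utility models cannot be replaced by a constant. Its range includes horizons, such as $T=N^{3/2}$ with $N$ large, at which the learning term is negligible. At these horizons a rational error of size $\varepsilon$ costs an unbounded factor more, as $\varepsilon\to0$, than an $\varepsilon$-fraction of arbitrary outliers.

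## 8. Conclusions and future work

An approximate MNL fit is enough for near-optimal assortment learning when customers maximize utility. Under regularity alone, an error $\varepsilon$ can cost $\sqrt\varepsilon$. With no axiom it can cost $K\varepsilon$.

Two gaps remain. For random utility models, the correct power of $\log(1/\varepsilon)$ lies between $1$ and $4$. For the two larger classes, our bounds need not match when $K\gg\sqrt N$. It would also be useful to know whether utility maximization gives similar protection to contextual and nested logit approximations.

---

# Supplementary Material

## EC.1. Proof of Theorem 1

**Part 1.** Each summand of (1) is at most $\min\{v_i,\varepsilon\}$. This proves part 1, and we may assume $\varepsilon>0$ below. Fix admissible sets $B$ and $G$.

**Part 2.** Make each item of $G$ with $v_i>\sqrt\varepsilon$ a block by itself. Merge the other items into at most $1+2/\sqrt\varepsilon$ blocks of weight at most $\sqrt\varepsilon$. Then cut the blocks into pieces with at most $\lfloor\sigma K\rfloor+1$ items, which adds at most $1/\sigma$ blocks. There are now at most $4/\sqrt\varepsilon+1/\sigma$ blocks.

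Each block $J$ has $|B\cup J|\le K$, and $v(J\setminus\{i\})\le\sqrt\varepsilon$ for all $i\in J$. Regularity, closeness to $P_v$ and the MNL formula give, in turn,

$$\sum_{i\in J}P(i|B+i)\ge\sum_{i\in J}P(i|B\cup J)\ge\sum_{i\in J}P_v(i|B\cup J)-\varepsilon\ge\sum_{i\in J}\big[P_v(i|B+i)-v_i\sqrt\varepsilon\big]-\varepsilon.$$

Summing over blocks proves part 2.

**Part 3.** Let $m=\lceil\log_2(2/\varepsilon)\rceil$, $y_0=1/(8m^2)$ and $p_0=y_0/4$. By part 1 we may assume $K\ge32m^3$. Let $Z$ and $Z_0$ be the number of items of $G$ ranked above all of $B\cup\{0\}$, under $P$ and $P_v$ respectively. We must bound $\mathbb EZ_0-\mathbb EZ$.

*Step 1: the generating functions are close.* We claim that

$$\big|\mathbb E(1-p)^Z-\mathbb E(1-p)^{Z_0}\big|\le6\varepsilon\qquad\text{for }0\le p\le p_0.\tag{6}$$

Form a random assortment $X$ by independently keeping each item of $B$ with probability $1-y$ and each item of $G$ with probability $p$. Let $f_P(y)$ be the probability that a customer offered $X$ chooses an item of $G$. Then $f_P(0)=1-\mathbb E(1-p)^Z$. At $y=0$ the set $X$ may exceed the capacity, so we extrapolate from larger $y$.

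For $y\in[y_0,1]$,

$$\Pr[|X|>K]\le\mathbb E\,2^{|X|-K}\le(1-y/2)^K(1+p)^K\le e^{-Kp_0}\le\varepsilon.$$

Hence $|f_P(y)-f_{P_v}(y)|\le2\varepsilon$ on this interval.

Now fix a ranking. An item of $G$ that is ranked above $0$, and below exactly $a$ items of $B$ and $b$ items of $G$, is chosen with probability $p(1-p)^by^a$. So $f_P$ is a polynomial in $y$ with nonnegative coefficients, whose sum is $f_P(1)\le1$. The same holds for $f_{P_v}$.

Let $Q$ be the part of $f_P-f_{P_v}$ of degree at most $m$. On $[0,1/2]$ the remaining part is at most $2^{-m}\le\varepsilon$ in absolute value. Thus $|Q|\le3\varepsilon$ on $[y_0,1/2]$. With $\|\cdot\|$ the supremum norm on $[0,1/2]$, A. A. Markov's inequality for polynomials of degree at most $m$ states that $\|Q'\|\le4m^2\|Q\|$. Therefore

$$\|Q\|\le3\varepsilon+4m^2y_0\|Q\|=3\varepsilon+\|Q\|/2.$$

This gives $|Q(0)|\le6\varepsilon$, which is (6).

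*Step 2: a minorant of the identity.* Put $\lambda_j=p_0j^2/m^2$ for $j\in[m]$. Let $Y$ be a sum of independent exponential variables with these rates. Partial fractions give $\Pr[Y>u]=\sum_j\kappa_je^{-\lambda_ju}$, where

$$\kappa_j=\prod_{l\in[m]\setminus\{j\}}\frac{l^2}{l^2-j^2},\qquad|\kappa_j|=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

For $z\ge0$ define

$$\psi(z)=\mathbb E\min\{z,Y\}=\sum_j\frac{\kappa_j}{\lambda_j}\big(1-e^{-\lambda_jz}\big).$$

We have $\sum_j|\kappa_j|/\lambda_j\le64m^4\cdot\pi^2/6\le106m^4$. Applying (6) with $p=1-e^{-\lambda_j}\le p_0$ gives

$$|\mathbb E\psi(Z)-\mathbb E\psi(Z_0)|\le636m^4\varepsilon.$$

Clearly $\psi(z)\le z$. Since $u_+\le e^{u/2}$ and $\lambda_j\le1/2$, we also have

$$z-\psi(z)=\mathbb E(z-Y)_+\le e^{z/2}\prod_j\frac{\lambda_j}{\lambda_j+1/2}\le\varepsilon\,e^{z/2}.$$

*Step 3: the logit count has a light tail.* Reveal the MNL ranking of $B\cup G\cup\{0\}$ from the top. Until $0$ appears, the next option lies in $G$ with probability at most $v(G)/(1+v(G))\le1/2$. Hence $\Pr[Z_0\ge j]\le2^{-j}$, and $\mathbb Ee^{Z_0/2}\le\sum_{j\ge0}(\sqrt e/2)^j\le6$. Combining the three steps,

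$$\mathbb EZ\ge\mathbb E\psi(Z)\ge\mathbb E\psi(Z_0)-636m^4\varepsilon\ge\mathbb EZ_0-642m^4\varepsilon.\qquad∎$$

## EC.2. Proofs of technical lemmas for Theorem 2

### Proof of Lemma 1

If $F=\emptyset$ the claims are trivial. Otherwise $k_F=x(F)$ is an integer between $1$ and $|F|-1$. Consider

$$\Psi(u)=\ln\sum_{J\subseteq F,\,|J|=k_F}e^{u(J)}-\sum_{i\in F}x_iu_i.$$

This function is nonnegative, because the restriction of $x$ to $F$ is a convex combination of indicators of $k_F$-sets. Also $\Psi(0)\le N$. Its gradient has coordinates $\Pr[i\in S]-x_i$, and its Hessian is a covariance matrix of norm at most $N$. Gradient descent therefore finds a gradient of norm at most $\min_ix_i/2$ within $O(N^2/\min_ix_i^2)$ steps. Gradients and samples are computed from the usual recursion for elementary symmetric polynomials.

We next show that, for fixed weights on any ground set, samples of sizes $j-1$ and $j$ can be coupled so that the second contains the first. In a sample of size $j$, the odds of including the first element are $e^{u_1}E_{j-1}/E_j$, where $E_j$ is the elementary symmetric polynomial of the other weights. By Newton's inequalities these odds increase with $j$. So we can couple the two decisions on the first element monotonically. If they agree, continue by induction. If they differ, the two remainders have the same law and can be taken equal.

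(a) The claim is immediate for $i\notin F$. For $i\in F$, apply the coupling on $F\setminus\{i\}$. It joins the laws of $S$ given $i\in S$ and given $i\notin S$ so that the two sets differ by one exchange. An exchange changes $1+v(S)$ by a factor of at most $2$. Hence $\mathbb E[P_v(0|S)\mid i\in S]\in[c/2,2c]$. Multiply by $\Pr[i\in S]\in[x_i/2,2x_i]$.

(b) Let $B$ consist of $I\setminus F$ and a sample of size $k_F-1$ with the same weights. The law of $S$ given $i\in S$ equals the law of $B+i$ given $i\notin B$. By the coupling, $\Pr[i\in B]\le\Pr[i\in S]\le2x_i\le1/2$. So $\Pr[i\in S]/\Pr[i\notin B]\le4x_i$. ∎

### Proof of Lemma 2

The bounds on $\gamma$ follow from $n_1\le n\le2L$. Assume inductively that $a\in[0,1]^I$.

The gradient of the objective in $\Phi$ is $nb$. By optimality, every $i$ with $x_i<1$ has $b_i=\min_jb_j$. So $S_t$ consists of $k$ items with the largest $b_i$, and $b(S_t)=\langle b,x\rangle\ge b(S^\circ)$.

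Some $j$ has $x_j\ge1/N$, so $\min_jb_j\le1+\gamma N\le2$. This gives $\gamma/x_i\le2$ when $x_i<1$, and the case $x_i=1$ is clear. Finally, $8/x_i\le16n/\Gamma\le n$, so both updates keep $A_i/n$ in $[0,1]$. ∎

### Proof of Lemma 3

Let $x$ be the maximizer for $A$, and let $\delta$ be a vector with $|x_i\delta_i|\le\Gamma/2$ for all $i$. For any feasible $x'$ put $u_i=x_i'/x_i$. Optimality gives $\langle nb,x'-x\rangle\le0$, and hence

$$\langle A+\delta,x'\rangle+\Gamma\sum_i\ln x_i'-\Phi(A)\le\sum_i\big[x_i\delta_iu_i+\Gamma(\ln u_i-u_i+1)\big].$$

The maximum of the $i$th term over $u_i>0$ is $-\Gamma\ln(1-x_i\delta_i/\Gamma)$. Therefore

$$\Phi(A+\delta)-\Phi(A)\le\sum_ix_i\delta_i+\Gamma^{-1}\sum_i(x_i\delta_i)^2.\tag{7}$$

Both updates satisfy $|x_i\delta_i|\le8\le\Gamma/2$.

A purchase of item $i$ raises $\Phi$ by at most $8\rho_i+64/\Gamma$. After a no-purchase, $x_i\delta_i=a_i(x_i-8\cdot\mathbf 1\{i\in S_t\})$. By Lemma 2,

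$$\sum_ix_i\delta_i\le-7b(S_t)+8\sum_{i\in S_t}\frac\gamma{x_i},\qquad\sum_i(x_i\delta_i)^2\le\langle a,x\rangle+64a(S_t)\le65b(S_t).$$

So $\Phi$ changes by at most $-h\,b(S_t)+8\sum_{i\in S_t}\gamma/x_i$. Moreover,

$$b(S_t)\ge b(S^\circ)\ge\theta-\sum_{i\in S^\circ}\big(D_i/n-\gamma/x_i\big).$$

Initially $\Phi\le0$. After $s$ periods, Lemma 2 and its consequence $1/x_i\le4n_1$ give

$$\Phi(A)=n\langle b,x\rangle-\Gamma|I|+\Gamma\sum_i\ln x_i\ge\theta\sum_{t\le s}\chi_t-\sum_{i\in S^\circ}D_{i,s+1}-n_1(1+\ln(4n_1)).$$

Summing the increments, and using $s/\Gamma\le n_1$, we obtain

$$(1+h)\theta\sum_{t\le s}\chi_t-8\sum_{t\le s:\,i_t\ne0}\rho_{i_t}\le n_1(65+\ln(4n_1))+8V+\sum_{i\in S^\circ}U_i.$$

Replacing $1+h$ by $8$ increases the left side by at most $65n_1$. It then equals $8\sum_{t\le s}(\theta-r_{i_t})$. ∎

### Proof of Lemma 4

We apply the tail bounds of Lemma 7 (Sec. EC.5) at most $5N$ times. Let $c$ and $y_i$ be as in Lemma 1. Let $\tilde c$ and $\tilde y_i$ be the corresponding probabilities under $P_t$. Then

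$$|\tilde c-c|\le\varepsilon_t,\qquad\tilde y_i\le y_i+2x_i\varepsilon_t\le x_i(4c+2\varepsilon_t).\tag{8}$$

Note also that $\sum_t\chi_t/n_t\le1+\ln T\le\ell$.

*The bound on $V$.* For each $i\in I$, apply (12) to $\chi_t\mathbf 1\{i\in S_t\}\gamma/(2x_i)\in[0,1]$. By (8),

$$V\le4\sum_{t\le s}N\gamma_t(2\tilde c_t+3\varepsilon_t)+2N\ell.$$

Here $N\gamma_t=n_1/n_t\le1$. Applying (12) to $\chi_tN\gamma_t$ gives $\sum_tN\gamma_t\tilde c_t\le2n_1\ell+2\ell$. The bound on $V$ follows.

*A recursion for $D$.* Fix $i\in S^\circ$ and drop this subscript. Define

$$\xi=\chi\frac Dn+\frac8x\Big[\chi\mathbf 1\{i\in S_t\}\Big(a^\circ-\frac Dn\Big)-w\mathbf 1\{i_t=i\}\Big].$$

Then $D_{t+1}\le(D_t+\xi_t)_+$. After a no-purchase this holds because the new $A$ is a nonnegative multiple of $a$, and $a\ge a^\circ-D/n$. After a purchase of $i$ it holds because $w\le\rho$ and $a^\circ\le1$. Other purchases leave $D$ unchanged.

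Given the past, $\xi$ is constant on each of the following events, and it is zero elsewhere.

- On $\mathcal E_1=\{i_t=0,\ i\notin S_t\}$, it lies in $[0,a^\circ]$.
- On $\mathcal E_2=\{i_t=0,\ i\in S_t\}$, it lies in $[0,8a^\circ/x]$.
- On $\mathcal E_3=\{i_t=i\}$, it equals $-8w/x$.

Let $\mathbb E^v$ denote $\mathbb E_t$ with $P_t$ replaced by $P_v$. Under $P_v$, the events $\mathcal E_2$ and $\mathcal E_3$ have probabilities $y$ and $v_iy$. Lemma 1(a) gives

$$\mathbb E^v\xi=\Big(c-\frac{8y}x\Big)\frac Dn\le-\frac{cD}n,\qquad\mathbb E^v\xi^2\le ca^\circ+\frac{128\,ya^\circ}{x^2}\le\frac{513\,ca^\circ}x.\tag{9}$$

*A smoothed potential.* Let $\mu=1/(2^{15}n_1a^\circ)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\min\{1,\mu u_+\}$. Put

$$Y=\phi(D+\xi)-\phi(D),\qquad X=(e^{\mu Y}-1)/\mu.$$

Then $\phi(D_{t+1})-\phi(D_t)\le Y_t$. The variable $Y$ lies between $0$ and $\xi$, and $Y\le\phi'(D)\xi+\mu\xi^2/2$. Also $\mu\xi\le1$, because $1/x\le4n_1$. It follows that

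$$X\le Y+\mu Y^2\le\phi'(D)\xi+\tfrac32\mu\xi^2.$$

On $\mathcal E_1,\mathcal E_2,\mathcal E_3$, the value of $X$ lies in $[0,2a^\circ]$, $[0,16a^\circ/x]$ and $[-8w/x,0]$ respectively. We claim that

$$\mathbb E_tX\le-\frac{\tilde c}2\,\phi'(D)\frac Dn+\frac{\tilde c}8\,\frac\gamma x+168a^\circ\varepsilon_t+\frac{8w\Delta}x.\tag{10}$$

Suppose first that $c\ge2\varepsilon_t$, so that $\tilde c/2\le c\le2\tilde c$. By (9) and $\mu a^\circ\le2^{-14}\gamma$, the first two terms of (10) bound $\mathbb E^vX$. Passing from $P_v$ to $P_t$ raises the probability of $\mathcal E_1$ by at most $\varepsilon_t$ and that of $\mathcal E_2$ by at most $2x\varepsilon_t$. It lowers the probability of $\mathcal E_3$ by at most $\Delta$. So the expectation of $X$ rises by at most $34a^\circ\varepsilon_t+8w\Delta/x$.

Suppose next that $c<2\varepsilon_t$. By (8), $\tilde c\le3\varepsilon_t$ and $\tilde y\le10x\varepsilon_t$. Thus $\mathbb E_tX\le166a^\circ\varepsilon_t$, while the first term of (10) is at least $-2a^\circ\varepsilon_t$. This proves (10) in both cases.

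*Summation.* Apply (11) to $\mu Y_t$. Since $D-1/\mu\le\phi(D)\le D$ and $D_1=n_1a^\circ$,

$$D_{s+1}\le n_1a^\circ+\frac{1+\ell}\mu+\sum_{t\le s}\mathbb E_tX_t.$$

Next apply (12) to $\chi\phi'(D)D/n$ and to $\chi\gamma/(2x)$. Since $\phi'(D)D\ge D-1/\mu$, we get

$$\sum_{t\le s}\chi\frac Dn\le2\sum_{t\le s}\tilde c\,\phi'(D)\frac Dn+\ell+\frac\ell\mu,\qquad\sum_{t\le s}\tilde c\,\frac\gamma x\le2\sum_{t\le s}\chi\frac\gamma x+4\ell.$$

Together with (10), these three inequalities yield

$$D_{s+1}+\frac14\sum_{t\le s}\chi\Big(\frac Dn-\frac\gamma x\Big)\lesssim(n_1a^\circ+1)\ell+\sum_{t\le s}\Big(a^\circ\varepsilon_t+\frac{w\Delta_t}{x_t}\Big).$$

Since $1\le4h\le28$ and $D_{s+1}\ge0$, the quantity $U_i$ is at most $4h$ times the left side. ∎

## EC.3. Proof of Lemma 5

*The good event.* Require the conclusion of Theorem 2 for every thread whose target is positive and at most $\theta^*$ minus its slack. A thread with a nonpositive target never has positive shortfall.

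Consider a test thread with probability $q$ and slack $\sigma$, and let $\mathcal D$ be the set of periods in which it is drawn. Note that $qL=W/\sigma\ge4\ell$. Using (12), require

$$|\mathcal D|\le3qL,\qquad\sum_{t\in\mathcal D}\varepsilon_t\le2q\alpha+\ell,\qquad\sum_{t\in\mathcal D}\zeta_t(\sigma)\le2q\sum_{t\in\text{epoch}}\zeta_t(\sigma)+2\ell,$$

and, if the epoch is completed, $|\mathcal D|\ge qL/4$. Using the Azuma–Hoeffding inequality, require that the thread's revenue exceeds the sum of its conditional expectations by at most $\sqrt{2L\ell}$.

Each thread violates its requirements with probability at most $10Ne^{-\ell}$. There are at most $167\log_2^2T$ threads in all, and $N\le T/256$. So all requirements hold with probability at least $1-1/T$.

By (3) and the definition of $\Lambda$, every $\sigma\in(0,1)$ with $\sigma L\ge\Lambda$ satisfies

$$C_1\sum_{t\in\text{epoch}}\zeta_t(\sigma)\le C_1\alpha+C_1\beta/\sigma\le\sigma L/4.\tag{$*$}$$

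*Part (a).* Suppose $\sigma_mL\ge\max\{gL,\Lambda\}$. Then selling thread $m$ has target at most $\theta^*-\sigma_m$. If that target is positive, then $\sigma_m<1/2$, and Theorem 2 and $(*)$ bound the shortfall by $W/8+\sigma_mL/4\le\sigma_mL$. So the thread is never replaced.

Since $\sigma_0L\le\Lambda$, every selling thread that is used has $\sigma_mL\le2\max\{gL,\Lambda\}$. Its shortfall is at most $\sigma_mL+1\le2\sigma_mL$, and its target is at least $\theta^*-g-2\sigma_m$. Summing a geometric series shows that the selling threads lose $\lesssim gL+\Lambda$ relative to $\theta^*$.

A test thread has target at most $42$, so its shortfall is at most $W+42$. Its loss relative to $\theta^*$ is therefore at most

$$W+42+3q_mL(g+82\sigma_m)\lesssim W+q_mgL.$$

There are $O(\ell)$ test threads, and their probabilities sum to less than one. This proves (a).

*Part (b).* A surviving test thread with target $\theta$ serves all of $\mathcal D$. Its conditional expected revenue in period $t$ is at most $\theta^*+\varepsilon_t$. Hence

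$$|\mathcal D|(\theta-\theta^*)\le W+\sqrt{2L\ell}+2q\alpha+\ell\le2W+2q\alpha.$$

Since $|\mathcal D|\ge qL/4$, its score satisfies $\theta-8\sigma\le\theta^*+8\alpha/L$. So $z'\le\theta^*+\Lambda/L$.

For the other direction, let $m$ be the least index with $\sigma_m\ge\max\{g/80,\Lambda/L\}$. Then $\sigma_m\le g/40+2\Lambda/L$, so it suffices to show that $z'\ge\theta^*-10\sigma_m$. This is trivial if $\sigma_m>1/2$. Otherwise some test thread $(m,j)$ has its target in $[\theta^*-2\sigma_m,\theta^*-\sigma_m]$. By Theorem 2 and $(*)$, its shortfall never exceeds

$$W/8+q_m\sigma_mL/2+2C_1\ell\le W.$$

It therefore survives, with score at least $\theta^*-10\sigma_m$. ∎

## EC.4. Proof of Theorem 4

Let $r_i=1$ for all $i$, let $u=1/(2K)$, and let $\delta\in(0,1/4]$. Let $P^0$ be the MNL model with all item weights equal to $u$. For a $K$-set $H$, let $v^H$ equal $(1+\delta)u$ on $H$ and $u$ elsewhere. Then $\theta^*=(1+\delta)/(3+\delta)$. Under both $P^0$ and $P_{v^H}$, every feasible $S$ with $|S\cap H|\le K/2$ earns at most

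$$\frac{1+\delta/2}{3+\delta/2}\le\theta^*-\frac\delta{11}.$$

**Lemma 6.** *Let $s\le K/2$ satisfy (5). Suppose that for each $H$ a model $P^H$ agrees with $P^0$ on every $S$ with $|S\cap H|\le s$, and that $R(H;P^H)\ge\theta^*-\delta/22$. Then for every policy there is an $H$ such that both regrets on the instance $(P^H,v^H)$ are at least $\delta T/44$.*

*Proof.* Run the policy under $P^0$, and draw $H$ uniformly and independently. A feasible set meets $H$ in more than $s$ items with probability at most $\binom K{s+1}(K/N)^{s+1}$. By (5), there is a fixed $H$ such that, with probability at least $1/2$, no offered set does so. This event has the same probability under $P^H$.

On this event, every period loses at least $\delta/22$ against the optimal assortment, under both $P^H$ and $P_{v^H}$. Off the event, these losses are nonnegative. ∎

For parts 1–3 we use models of the following form. Given $S$, put $j=|S\cap H|$ and $b=2K+|S\setminus H|$. Apply the MNL formula with weight $gu$ on $H$ and $u$ elsewhere, where $g=g(j,b)\in[1,1+\delta]$. Under $P_{v^H}$, every option has at least $(b+jg)/(b+j(1+\delta))$ times its probability under this model. Hence

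$$\mathrm{TV}\big(P^H(\cdot|S),P_{v^H}(\cdot|S)\big)\le j(1+\delta-g)/b.$$

**Part 1.** Chen and Wang (2018) show that, for $K\le N/4$, every policy has regret $\Omega(\min\{T,\sqrt{NT}\})$ on some exact MNL instance. For the other term take $g=1$ and $\delta=\min\{\varepsilon,1/4\}$. The distance is at most $\varepsilon$, and the observations do not depend on $H$. For uniform $H$ we have $\mathbb E|S_t\cap H|\le K/4$, so $|S_t\cap H|\le K/2$ with probability at least $1/2$. The average TOTE regret is thus at least $\delta T/22$. Take the worse of the two instances.

**Part 2.** Let $g=1$ if $j\le s$, and $g=1+\delta$ otherwise. The distance is at most $\delta s/(2K)$. Apply Lemma 6 with $\delta=\min\{1/4,K\varepsilon/s\}$.

**Part 3.** Let

$$g=1+\min\{\delta,\ (j-s)_+/b\}.$$

An offered item of $H$ is chosen with probability $1/(b/g+j)$. Any other offered item has probability $1/(b+jg)$, and the no-purchase option has probability $2K/(b+jg)$. So the model is regular if both denominators are nondecreasing in $j$ and in $b$.

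Regard $j$ and $b$ as real variables. The function $g$ increases in $j$ with slope at most $1/b$. It decreases in $b$ with slope at most $j/b^2$ in absolute value. Thus $b/g+j$ is nondecreasing in $b$, and its slope in $j$ is at least $1-1/g^2\ge0$. Likewise $b+jg$ is nondecreasing in $j$, and its slope in $b$ is at least $1-j^2/b^2\ge0$. This proves regularity.

If $g<1+\delta$, then $j\le s+\delta b$. So the distance is at most $\delta s/(2K)+\delta^2$. At $S=H$ we have $(j-s)/b\ge1/4$, so $g=1+\delta$ and $R(H;P^H)=\theta^*$. Apply Lemma 6 with $\delta=\min\{1/4,\ K\varepsilon/s,\ \sqrt{\varepsilon/2}\}$.

**Part 4.** The condition on $T$ gives (5) with $s=1$. Let $n$ be the largest integer with $(2en)^{n+1}\le1/\varepsilon$. Put $t_0=\ln n$ and $\delta=\varepsilon n/t_0$. Then $\delta$ has the order $\varepsilon\ln(1/\varepsilon)/(\ln\ln(1/\varepsilon))^2$. For $\varepsilon_0$ small enough, $3\le n\le K$ and $22\varepsilon\le\delta\le1/4$. In particular $t_0\ge1$ and $ut_0\le1/2$.

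We rank options by clocks, earliest first. Option $0$ and the items outside $H$ get independent exponential clocks with rates $1$ and $u$. The clocks on $H$ will be independent of these, but not of each other.

Let $\mu_0$ be the exponential law with rate $u$. Let $\mu_1$ have hazard rate $(1+\delta)u$ up to time $t_0$, and $u$ afterwards. The density ratio $d\mu_1/d\mu_0$ lies in $[1,1+\delta]$ on $[0,t_0]$, and it is below one afterwards. So there are probability measures $\nu_+$ and $\nu_-$ with

$$\mu_1=\mu_0+\eta(\nu_+-\nu_-),\qquad\eta\nu_+\le\delta\mu_1,\qquad\eta=e^{-ut_0}-e^{-(1+\delta)ut_0}.$$

Put $q=\eta/\delta$, which lies in $[ut_0/e,\ ut_0]$. Since $q\nu_+\le\mu_1$, we can generate independent $\mu_1$-clocks on $H$ as follows. Mark each item independently with probability $q$. Draw marked clocks from $\nu_+$ and the others from $(\mu_1-q\nu_+)/(1-q)$. Exactly $n$ items are marked with probability at least

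$$(Kq/n)^n(1-q)^K\ge(2en)^{-n}e^{-t_0}\ge\varepsilon.$$

Use an independent coin to select a sub-event of this event with probability $K\eta/n\le\varepsilon/2$. On the sub-event, redraw all marked clocks from $\nu_-$. This defines the random utility model $P^H$.

By symmetry, each clock on $H$ is redrawn with probability $\eta$. Its marginal law is therefore $\mu_1-\eta\nu_++\eta\nu_-=\mu_0$. So $P^H$ agrees with $P^0$ whenever $|S\cap H|\le1$.

It remains to bound the distance. Omitting the redraw changes any choice distribution by at most $\varepsilon/2$ in total variation. The model $P_{v^H}$ is then obtained by replacing each $\mu_1$-clock by its minimum with an independent clock $t_0+\mathrm{Exp}(\delta u)$. This affects the choice only if one of the extra clocks precedes the clock of option $0$. That event has probability at most $e^{-t_0}K\delta u=\delta/(2n)\le\varepsilon/2$. Hence $\mathrm{dist}(P^H,v^H)\le\varepsilon$, and $R(H;P^H)\ge\theta^*-\varepsilon\ge\theta^*-\delta/22$. Lemma 6 completes the proof. ∎

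## EC.5. Tail inequalities

**Lemma 7.** *Let $(Y_t)$ be bounded and adapted, and let $\mathbb E_t$ be the conditional expectation given the past. With probability at least $1-e^{-\ell}$, for all $s$,*

$$\sum_{t\le s}Y_t\le\sum_{t\le s}\mathbb E_t[e^{Y_t}-1]+\ell.\tag{11}$$

*If $Y_t\in[0,1]$, then each of the following holds for all $s$ with probability at least $1-e^{-\ell}$:*

$$\sum_{t\le s}Y_t\le2\sum_{t\le s}\mathbb E_tY_t+\ell,\qquad\sum_{t\le s}\mathbb E_tY_t\le2\sum_{t\le s}Y_t+2\ell.\tag{12}$$

*Proof.* Since $u\le e^{u-1}$, the process $\exp\big(\sum_{t\le s}(Y_t-\mathbb E_t[e^{Y_t}-1])\big)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives (11). For (12), apply (11) to $Y_t$ and to $-Y_t$, using $e^y-1\le2y$ and $e^{-y}-1\le-y/2$ on $[0,1]$. ∎
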